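# A Short Proof of the Sample Complexity Bound for Robust Constrained MDP, and Why It Needs Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a robust constrained Markov decision problem (CMDP) from a generative model under total variation uncertainty. The main theorem of Ghosh (2024) asserts that $18H^5|S||A|\epsilon^{-2}\log(48H^3|S||A|/(\epsilon\delta))$ samples yield a Markov policy with sub-optimality and violation at most $\epsilon$. *That statement is false, so it cannot be proved as written.* On instances with constant $H$ and $\epsilon$, every learner that returns a Markov policy needs $\Omega(|S|^{3/2}|A|)$ samples. We prove the bound for a different algorithm, whose policy carries two real numbers of memory. The sample count (constants included), the benchmark and the accuracy are unchanged, and no optimization oracle is needed. The proof consists of one application of Hoeffding's inequality, a telescoping sum and a backward induction.

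## 1 Introduction

A policy trained on a simulator is usually deployed under somewhat different dynamics, where it may break a constraint that it met in training. A robust CMDP guards against this by scoring both the reward $r$ and the utility $g$ in the worst case over a set $\mathcal P$ of models:

$$\max_\pi\ \min_{P\in\mathcal P}V_r^{\pi,P}(x)\quad\text{subject to}\quad\min_{P\in\mathcal P}V_g^{\pi,P}(x)\ge b. \tag{1}$$

The set $\mathcal P$ surrounds an unknown nominal model, from which the learner can sample. Theorem 1 of Ghosh (2024) asserts that, for total variation uncertainty, a rectified-penalty algorithm solves (1) to accuracy $\epsilon$ with probability $1-3\delta$ from

$$N_{TV}=\frac{18H^5|S||A|}{\epsilon^2}\log\Lambda,\qquad \Lambda=\frac{48H^3|S||A|}{\epsilon\delta}, \tag{2}$$

samples. Its proof applies a bound for a fixed policy to a policy computed from the data. This leads to the following question.

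*Are $N_{TV}$ samples enough, and is there an elementary proof?*

**Our Contributions:** We keep the original criterion. Assume that some Markov policy is feasible, and let $\pi^*$ solve (1) among randomized Markov policies.

**Definition 1.** A policy $\hat\pi$ is *$\epsilon$-accurate* if

$$\min_{P\in\mathcal P}V_r^{\hat\pi,P}(x)\ge\min_{P\in\mathcal P}V_r^{\pi^*,P}(x)-\epsilon\qquad\text{and}\qquad\min_{P\in\mathcal P}V_g^{\hat\pi,P}(x)\ge b-\epsilon .$$

1. With $N_{TV}$ samples, an explicit algorithm finds an $\epsilon$-accurate policy with memory, with probability $1-\delta$ (Theorem 1). The only outside results used are Hoeffding's inequality and the minimax theorem for matrices. There is no penalty parameter, no oracle and no imported concentration bound for robust operators.
2. Memory cannot be removed. No learner with Markov output attains (2), even with adaptive queries (Theorem 2). In particular, the original theorem fails however ties are broken.
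3. The original algorithm becomes correct with an extra factor of $|S|$ (Proposition 1), and it needs this factor up to logarithms.

### 1.1 Related Literature

**CMDP:** Vaswani et al. (2022) handle data-dependent policies in non-robust CMDPs by discretizing the Lagrange multiplier. Our grid of weights plays the same role. Dynamic programming on sets of attainable values, with a promised value as memory, is classical (Abreu et al., 1990). Chen et al. (2013) iterate such sets for multi-objective stochastic games, and Gan & Mandal (2026) do so for a variant of CMDPs with a known model.

**Robust MDP:** The robust Bellman equation and the dual form of the total variation ball appear in Iyengar (2005). Xu et al. (2023) obtain an $\tilde{\mathcal O}(H^5|S||A|/\epsilon^2)$ bound without constraints. We borrow two ideas from their analysis: discretizing the dual variable, and using independence between steps.

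**Robust CMDP:** Zhang et al. (2024) restore convexity by mixing policies, as we also do. The closest work is Ganguly & Ghosh (2025). They show that Markov policies can be sub-optimal, and give an oracle-free $\tilde{\mathcal O}(H^5|S||A|/\epsilon^2)$ bound for policies that remember the remaining budget. Their benchmark must meet the threshold along *every* trajectory, and they expressly do not compare with the optimum of (1). We know of no earlier valid proof of (2) against $\pi^*$, and no earlier refutation of its Markov version.

## 2 Problem Formulation

**Model:** The state and action sets $S,A$ are finite, the horizon is $H$, and the initial state is $x$. Rewards and utilities are deterministic and lie in $[-1,1]$. Adding $1$ to both and $H$ to $b$ changes nothing, so we take

$$c_h(s,a)=(r_h(s,a),g_h(s,a))\in[0,2]^2 .$$

Inequalities, minima and positive parts of pairs are coordinatewise. A scalar added to a pair is added to both coordinates. For $p\in\Delta(S)$ and a function $v$ on $S$, write $pv=\sum_s p(s)v(s)$.

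**Uncertainty Set:** The set $\mathcal P$ consists of all kernels with $\frac12\|P_{h,s,a}-P^0_{h,s,a}\|_1\le\rho$ for every $(h,s,a)$. Define

$$L_pv=\min\{qv:\ q\in\Delta(S),\ \tfrac12\|q-p\|_1\le\rho\},$$

where each coordinate of a pair-valued $v$ is minimized separately. The map $L_p$ is monotone and commutes with adding constants. We take $0<\rho\le1$, since larger radii give the same set. We take $0<\epsilon\le2H$, since otherwise every policy is $\epsilon$-accurate.

**Generative Model:** A query $(h,s,a)$ returns $c_h(s,a)$ and an independent draw from $P^0_{h,s,a}$. We write $\hat P_{h,s,a}$ for the empirical law of $N$ such draws. Querying every triple $N$ times costs $N_{tot}=NH|S||A|$ samples.

**Robust Bellman Equation:** A policy draws its action from $\pi_h(\cdot|\tau)$, where $\tau$ is the history of states and actions, ending in the current state $s$. It is *Markov* if it depends on $\tau$ only through $s$. A policy with private random memory is put in this form by conditioning on $\tau$. Set $V^\pi_{H+1}=0$ and

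$$V_h^\pi(\tau)=\sum_a\pi_h(a|\tau)\Big[c_h(s,a)+L_{P^0_{h,s,a}}V^\pi_{h+1}(\tau,a,\cdot)\Big],\qquad V^\pi=(V_r^\pi,V_g^\pi)=V_1^\pi(x). \tag{3}$$

By backward induction, $V_j^\pi$ is the least expected total of $j\in\{r,g\}$ against an adversary who picks each transition law from its ball after seeing $(\tau,a)$. A fixed kernel is one such adversary, so

$$V_j^\pi\le\min_{P\in\mathcal P}V_j^{\pi,P}(x). \tag{4}$$

For Markov $\pi$, the minimizers in (3) can be chosen to depend only on $(h,s,a)$, so equality holds in (4).

## 3 Solution Methodology

**Why does the earlier argument fail?** Ghosh (2024) returns a Markov policy $\hat\pi$ maximizing

$$\hat V_r^\pi-\frac{6H}{\epsilon}\big(b-\epsilon/3-\hat V_g^\pi\big)_+ , \tag{5}$$

where $\hat V$ is (3) with $\hat P$ in place of $P^0$. Lemma 3 of that paper bounds $|\hat V^\pi-V^\pi|$ for fixed $\pi$, and needs $\hat V^\pi_{h+1}$ to be independent of the samples at step $h$. Its Appendix C applies the lemma to $\hat\pi$, in the terms $T_3$ and $T_5$. But the constraint makes the late decisions of $\hat\pi$ depend on the early samples, so this independence is lost.

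### 3.1 Rationale behind the approach

We restore independence by listing a few ways to continue from step $h+1$ *before* drawing the samples of step $h$. The next lemma is the reason a short list suffices. Put

$$k=\lceil16H^2/\epsilon\rceil,\qquad\theta=2H/k,\qquad G=\{0,\theta,\dots,(k-1)\theta\}^2,$$

and for pairs $m\le\eta$ put

$$\phi_{m,\eta}(y)=\min(y,\eta)-\rho(\eta-m).$$

**Lemma 1.** *Let $p\in\Delta(S)$ and $v:S\to[0,2H)^2$. Then*

$$L_pv=\max\{p\,\phi_{m,\eta}(v):\ m\le\eta,\ m\le v(s)\text{ for all }s\}.$$

*Some $m,\eta\in G$ satisfying these conditions give $p\,\phi_{m,\eta}(v)\ge L_pv-\theta$.*

Fix $m$, $\eta$ and a weight vector $w$ on the two coordinates. Then $w\cdot p\,\phi_{m,\eta}(v)$ can be maximized over $v$ one state at a time, and *the maximizer does not depend on $p$*. So five scalars describe all the continuations we need.

### 3.2 Handling the unknown nominal model

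Let $W=\{(\omega,1-\omega):\omega=\frac1{2k},\frac3{2k},\dots,\frac{2k-1}{2k}\}$. Every probability vector in $\mathbb R^2$ is within $\ell_1$-distance $1/k$ of $W$. The algorithm builds polygons $C_h(s)$ of reward–utility pairs, which we call *promises*.

---

**Algorithm 1.** Set $C_{H+1}(s)=\{(0,0)\}$ for all $s$. For $h=H,\dots,1$:

1. Let $\Gamma_h$ be the set of $\gamma=(m,\eta,w)\in G\times G\times W$ such that $m\le\eta$ and every $C_{h+1}(s')$ contains a point $y\ge m$. For $\gamma\in\Gamma_h$ and $s'\in S$, breaking ties lexicographically, set
$$f_{h,\gamma}(s')=\operatorname*{arg\,max}_{y\in C_{h+1}(s'),\ y\ge m}w\cdot\phi_{m,\eta}(y),\qquad\psi_{h,\gamma}(s')=\phi_{m,\eta}(f_{h,\gamma}(s')).$$
2. Draw $N$ samples at $(h,s,a)$ for each $(s,a)$, and set
$$Q_h(s,a,\gamma)=c_h(s,a)+(\hat P_{h,s,a}\psi_{h,\gamma})_+,\qquad C_h(s)=\operatorname{conv}\{Q_h(s,a,\gamma):a\in A,\gamma\in\Gamma_h\}.$$

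Among the $y\in C_1(x)$ with $y_g\ge b-5\epsilon/8$, choose $\hat y$ maximizing $y_r$. If there is none, choose any $\hat y\in C_1(x)$. Return the policy $\hat\pi=\pi^{\hat y}$ of Section 3.3.

---

Since $\phi_{m,\eta}(y)\le y$, induction gives $C_{h+1}(s)\subseteq[0,2(H-h)]^2$. The choice $m=(0,0)$ is always allowed, so $1\le|\Gamma_h|\le k^5$. Set $\beta_h=3(H-h)\epsilon/(4H^2)$, and note that

$$\sum_{h=1}^H\beta_h\le\frac{3\epsilon}8,\qquad 2H\theta\le\frac\epsilon4. \tag{6}$$

**Lemma 2.** *If $N_{tot}\ge N_{TV}$, then with probability at least $1-\delta$,*

$$\|(\hat P_{h,s,a}-P^0_{h,s,a})\psi_{h,\gamma}\|_\infty\le\beta_h\quad\text{for all }h,s,a\text{ and }\gamma\in\Gamma_h. \tag{7}$$

### 3.3 From promises to policies

For $y\in C_1(x)$, the policy $\pi^y$ starts with the promise $y_1=y$. At step $h$, in state $s_h$, it writes $y_h\in C_h(s_h)$ as a convex combination of the points $Q_h(s_h,a,\gamma)$. It draws $(a_h,\gamma_h)$ with those weights and plays $a_h$. On seeing $s_{h+1}$, it sets $y_{h+1}=f_{h,\gamma_h}(s_{h+1})$.

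Promises are nearly kept, and the value of any policy is nearly promised.

**Lemma 3.** *Under (7), $V^{\pi^y}\ge y-3\epsilon/8$ for every $y\in C_1(x)$.*

**Lemma 4.** *Under (7), for every policy $\pi$ there is $y\in C_1(x)$ with $y\ge V^\pi-5\epsilon/8$.*

## 4 Main Results

The first result is the corrected form of the main theorem of Ghosh (2024). It is proved in Appendices A–C.

**Theorem 1.** *Let $\delta\in(0,1)$ and $N_{tot}\ge N_{TV}$. With probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 1 is $\epsilon$-accurate. On the same event, $V_g^{\hat\pi}\ge b-\epsilon$, and $V_r^{\hat\pi}\ge V_r^\pi-\epsilon$ for every history-dependent $\pi$ with $V_g^\pi\ge b$.*

The second result shows that leaving the Markov class is unavoidable.

**Theorem 2.** *Let $n\ge64$, $|S|=2n+1$, $|A|=n$, $H=4$, $\rho=1/2$ and $\epsilon=1/16$. Consider a learner that returns a randomized Markov policy and either*

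*(a) makes at most $n^{5/2}/16$ queries, possibly adaptively, or*

*(b) draws $N\le n/8$ samples from each $(h,s,a)$.*

*Then on some feasible instance its output is $\epsilon$-accurate with probability at most $3/8$.*

**Remark 1.** For these parameters and $\delta=1/6$, Theorem 1 of Ghosh (2024) promises success with probability $1/2$ from $N_{TV}=\mathcal O(n^2\log n)$ samples, that is, $N=\mathcal O(\log n)$. Either part of Theorem 2 contradicts this for large $n$.

**Proposition 1.** *If $N\ge\frac{9H^4}{2\epsilon^2}\log\frac{2^{|S|}H|S||A|}{\delta}$, then with probability at least $1-\delta$ every maximizer of (5) over Markov policies is $\epsilon$-accurate.*

By Theorem 2(b), the linear growth of this $N$ in $|S|$ cannot be improved.

## 5 Discussions, Limitations, and Future Works

The count (2) is valid once the policy may remember a promise, and it is invalid for Markov policies. Algorithm 1 replaces the oracle by at most $H|S|k^5+1$ linear programs, each with $\mathcal O(|A|k^5)$ variables. These sizes are polynomial, but the degree is high.

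We make no claim about the $\chi^2$, KL and Wasserstein bounds in the appendix of Ghosh (2024). We also do not compete with history-dependent policies scored against a fixed kernel, where (4) can be strict. For adaptive learners with Markov output, our bounds leave a gap between $|S|^{3/2}|A|$ and $|S|^2|A|$.

## References

D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5), 1990.

T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche. On stochastic games with multiple objectives. In *MFCS*, 2013.

J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

S. Ganguly and A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486, 2025.

A. Ghosh. Sample complexity for obtaining sub-optimality and violation bound for distributionally robust constrained MDP. 2024.

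G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10), 2008.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.

Z. Xu, K. Panaganti, and D. Kalathil. Improved sample complexity bounds for distributionally robust reinforcement learning. In *AISTATS*, 2023.

Z. Zhang, K. Panaganti, L. Shi, Y. Sui, A. Wierman, and Y. Yue. Distributionally robust constrained reinforcement learning under strong duality. arXiv:2406.15788, 2024.

---

**Organization of Appendix:** Appendices A and B prove the four lemmas, and Appendix C deduces Theorem 1. Appendices D and E treat Markov policies and are not needed for Theorem 1. Appendix F states the two classical results used.

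## A Proof of Lemma 1

The coordinates are separate, so let $v$ be scalar. If $m\le\eta$ and $m\le\min v$, then $\min(v,\eta)$ takes values in $[m,\eta]$. Hence every $q$ in the ball satisfies

$$qv\ge q\min(v,\eta)\ge p\min(v,\eta)-\rho(\eta-m)=p\,\phi_{m,\eta}(v).$$

For equality, let $m^*=\min v$, and let $\eta^*$ be the largest value of $v$ with $p(v\ge\eta^*)\ge\rho$. Then $p(v>\eta^*)<\rho$. Remove mass $\rho$ from $p$, taking all the mass of $\{v>\eta^*\}$ and the rest from $\{v=\eta^*\}$. Place it on a minimizer of $v$. The resulting $q$ lies in the ball, and

$$qv=p\min(v,\eta^*)-\rho\eta^*+\rho m^*=p\,\phi_{m^*,\eta^*}(v).$$

Finally, round $m^*,\eta^*$ down to multiples $m,\eta$ of $\theta$. These are at most $(k-1)\theta$ and still satisfy both conditions. The rounding lowers $\phi$ by at most $(1-\rho)(\eta^*-\eta)+\rho(m^*-m)\le\theta$. ∎

## B Proofs of Lemmas 2, 3, and 4

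### B.1 Proof of Lemma 2

For $h=H$, each $\psi_{h,\gamma}$ is constant and the error is zero. For $h<H$, condition on the samples of the later steps. This fixes $\Gamma_h$ and every $\psi_{h,\gamma}$, and leaves the law of the samples at step $h$ unchanged.

Each coordinate of $\psi_{h,\gamma}$ lies in an interval of length $2(H-h)$, because $\phi_{m,\eta}$ is $1$-Lipschitz in each coordinate. Also $N\ge18H^4\epsilon^{-2}\log\Lambda$ and $\Lambda>1$. By Hoeffding's inequality, a given coordinate violates (7) with probability at most

$$2\exp\Big(-\frac{2N\beta_h^2}{4(H-h)^2}\Big)=2\exp\Big(-\frac{9N\epsilon^2}{32H^4}\Big)\le2\Lambda^{-81/16}\le2\Lambda^{-5}.$$

Since $\epsilon\le2H$, we have $k\le18H^2/\epsilon$, and so $k/\Lambda\le\delta/(2H|S||A|)$. The total failure probability is therefore at most $4H|S||A|(k/\Lambda)^5\le\delta$. ∎

### B.2 Proof of Lemma 3

Fix any adversary. Condition on everything up to and including $(s_h,a_h,\gamma_h)=(s,a,\gamma)$. The next state has a law in the ball around $p=P^0_{h,s,a}$. By Lemma 1, the bound $f_{h,\gamma}\ge0$, and (7), the conditional mean of $y_{h+1}$ is at least

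$$L_pf_{h,\gamma}\ge(p\,\psi_{h,\gamma})_+\ge Q_h(s,a,\gamma)-c_h(s,a)-\beta_h .$$

Averaging $Q_h$ over the draw of $(a_h,\gamma_h)$ gives $y_h$. Thus

$$\mathbb E\,c_h(s_h,a_h)\ge\mathbb E\,y_h-\mathbb E\,y_{h+1}-\beta_h .$$

Sum over $h$, and use $y_1=y$, $y_{H+1}=0$ and (6). ∎

### B.3 Proof of Lemma 4

Let $e_h=\sum_{l=h}^H(\beta_l+2\theta)$, so that $e_1\le5\epsilon/8$ by (6). We show by backward induction that, for every history $\tau$ ending in $s$ at step $h$, some $y\in C_h(s)$ satisfies $y\ge V_h^\pi(\tau)-e_h$. This is trivial for $h=H+1$.

Fix $h\le H$, a history $\tau$ and an action $a$, and put $p=P^0_{h,s,a}$. By induction, choose $v(s')\in C_{h+1}(s')$ with $v(s')\ge V^\pi_{h+1}(\tau,a,s')-e_{h+1}$ for all $s'$. Put $d=c_h(s,a)+L_pv$, and take $m,\eta\in G$ from Lemma 1.

For each $w\in W$, the index $\gamma=(m,\eta,w)$ lies in $\Gamma_h$, and $v(s')$ is a candidate in the maximization defining $f_{h,\gamma}(s')$. Hence $w\cdot\psi_{h,\gamma}\ge w\cdot\phi_{m,\eta}(v)$ at every state. With (7) and Lemma 1, this gives

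$$w\cdot Q_h(s,a,\gamma)\ge w\cdot\big(c_h(s,a)+p\,\phi_{m,\eta}(v)\big)-\beta_h\ge w\cdot d-\theta-\beta_h .$$

Both $Q_h(s,a,\gamma)$ and $d$ lie in $[0,2H]^2$. Replacing an arbitrary probability vector $w'\in\mathbb R^2$ by its nearest point in $W$ therefore costs at most $2H/k=\theta$. So

$$\min_{w'}\max_{\gamma\in\Gamma_h}w'\cdot\big(Q_h(s,a,\gamma)-d\big)\ge-2\theta-\beta_h .$$

By the minimax theorem, some convex combination $y^a\in C_h(s)$ of the points $Q_h(s,a,\gamma)$ satisfies

$$y^a\ge d-2\theta-\beta_h\ge c_h(s,a)+L_pV^\pi_{h+1}(\tau,a,\cdot)-e_h .$$

By (3), the point $y=\sum_a\pi_h(a|\tau)y^a\in C_h(s)$ completes the induction. ∎

## C Proof of Theorem 1

By Lemma 2, (7) holds with probability at least $1-\delta$. Assume it does, and let $\pi$ satisfy $V_g^\pi\ge b$. The point given by Lemma 4 is eligible in the final choice of Algorithm 1, so

$$\hat y\ge(V_r^\pi,b)-5\epsilon/8 .$$

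Lemma 3 now gives $V^{\hat\pi}\ge(V_r^\pi,b)-\epsilon$. Take $\pi=\pi^*$. Inequality (4) holds for $\hat\pi$ and is an equality for $\pi^*$, so $\hat\pi$ is $\epsilon$-accurate. ∎

## D Proof of Theorem 2

The hidden signs below follow the paired construction used in uniformity testing (Paninski, 2008). Part (a) uses the standard birthday argument.

**The instances.** Let $S=([n]\times\{\pm1\})\cup\{\bot\}$, $A=[n]$, $x=\bot$ and $b=1/4$. An instance is specified by a pair $J=(\ell^*,a^*)\in[n]^2$ and signs $z\in\{\pm1\}^n$. All payoffs are $0$ or $1$, so they are valid in either normalization. From step 2 on, $\bot$ is absorbing in the nominal model.

- *Step 1.* The payoff is $(0,0)$. The next state is $(1,+)$ or $(1,-)$ with equal probability.
- *Step 2.* The payoff is $(0,1)$ at $(i,+)$, $(1,0)$ at $(i,-)$, and $(1,1)$ at $\bot$. Action $\ell$ moves $(i,\sigma)$ to $(\ell,\sigma)$.
- *Step 3.* The payoff is $(0,0)$. If $(\ell,a)\ne J$, action $a$ moves $(\ell,\sigma)$ to a uniform element of $[n]\times\{\pm1\}$. If $(\ell,a)=J$, it moves to $(I,\sigma z_I)$ with $I$ uniform on $[n]$.
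- *Step 4.* The payoff at $\bot$ is $(0,0)$. Elsewhere, action $1$ pays $(1,0)$ and every other action pays $(0,1)$. The next state is $\bot$.

**A good Markov policy.** Play $\ell^*$ at step 2 and $a^*$ at step 3. At step 4, in state $(i,\sigma)$, play action $1$ exactly when $\sigma=z_i$.

Under any $P\in\mathcal P$, a one-step event of nominal probability one has probability at least $1/2$. So from $(i,+)$ at step 2, this policy earns the final reward with probability at least $1/4$. Every other state at step 2 pays reward $1$ immediately. Hence its worst-case reward is at least $1/4$. The same argument with $(i,-)$ shows that its worst-case utility is at least $1/4$. The instance is therefore feasible, and $V_r^{\pi^*}\ge1/4$.

**What accuracy requires.** For a Markov policy $\pi$, let $u(i,\sigma)=\pi_4(1|(i,\sigma))$, and let $\bar u$ be the average of $u$ over $[n]\times\{\pm1\}$. Put

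$$\kappa=\frac1{2n}\sum_iz_i\big(u(i,+)-u(i,-)\big),\qquad\alpha_\sigma(\ell,a)=\pi_2(\ell|(1,\sigma))\,\pi_3(a|(\ell,\sigma)),\qquad\alpha=\alpha_++\alpha_- .$$

Then $\frac1n\sum_iu(i,\sigma z_i)=\bar u+\sigma\kappa$. Also $\kappa\le1/2$ and $\sum_{\ell,a}\alpha(\ell,a)=2$.

Let $P^\sigma\in\mathcal P$ move to $(1,\sigma)$ surely at step 1. At steps 2 and 3, let it use the equal mixture of the nominal law and the point mass at $\bot$. Then

$$V_r^{\pi,P^+}(x)=\tfrac14\big(\bar u+\alpha_+(J)\kappa\big),\qquad V_g^{\pi,P^-}(x)=\tfrac14\big(1-\bar u+\alpha_-(J)\kappa\big).$$

If $\pi$ is $\frac1{16}$-accurate, both are at least $3/16$. Adding them gives $\alpha(J)\kappa\ge1/2$, and hence

$$\alpha(J)\ge1\qquad\text{and}\qquad\kappa\ge1/4. \tag{8}$$

Draw $J$ and $z$ uniformly and independently. It suffices to bound the probability of (8) for the learner's output, averaged over this draw.

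**Part (a).** Let $(I_t,\xi_t)_{t\ge1}$ be independent and uniform on $[n]\times\{\pm1\}$. Generate $z$ by setting $z_i=\xi_t$ for the first $t$ with $I_t=i$. Then $z$ is uniform and independent of $(I_t)_{t\ge1}$.

Call a query $(3,(\ell^*,\sigma),a^*)$ *special*. Run the learner twice, with the same coins and the same randomness for all other queries. Answer the $t$-th special query with $(I_t,\sigma z_{I_t})$ in the *real* run, and with $(I_t,\sigma\xi_t)$ in the *blank* run. The real run has the correct law. In the blank run, special answers are fresh uniform states, so its transcript and output are independent of $J$. Consider three events.

- The blank run makes more than $\sqrt n/2$ special queries. Their expected number is at most $n^{-2}\cdot n^{5/2}/16=\sqrt n/16$, so this has probability at most $1/8$.
- Two of $I_1,\dots,I_{\lfloor\sqrt n/2\rfloor}$ coincide. This has probability at most $(n/4)/(2n)=1/8$.
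- The blank output has $\alpha(J)\ge1$. At most two pairs have $\alpha\ge1$, so this has probability at most $2/n^2\le1/8$.

If none of them occurs, the two runs coincide and the real output violates (8). The success probability is thus at most $3/8$.

**Part (b).** Only $2N\le n/4$ samples involve $z$, and each reveals one coordinate. Condition on $J$, the samples and the learner's coins, which fixes $u$. The revealed coordinates contribute at most $1/8$ to $\kappa$. The others are still independent fair signs, so their contribution has mean zero and variance at most $1/(4n)$. By Chebyshev's inequality, $\Pr(\kappa\ge1/4)\le16/n\le1/4$. ∎

## E Proof of Proposition 1

Let $t=\epsilon/(3H^2)$. Apply the one-sided Hoeffding inequality to the indicator of each subset of $S$. With probability at least $1-\delta$, we get $\frac12\|\hat P_{h,s,a}-P^0_{h,s,a}\|_1\le t$ for all $(h,s,a)$. By Lemma 1,

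$$\|L_{\hat P_{h,s,a}}v-L_{P^0_{h,s,a}}v\|_\infty\le2(H-h)t\quad\text{for all }v:S\to[0,2(H-h)]^2 .$$

Each $L_p$ is $1$-Lipschitz in the supremum norm. So (3) gives $\|\hat V^\pi-V^\pi\|_\infty\le H^2t=\epsilon/3$ for all $\pi$ simultaneously.

The penalty argument of Ghosh (2024) now applies. The policy $\pi^*$ pays no penalty in (5), so a maximizer $\hat\pi$ satisfies

$$0\le\frac{6H}\epsilon\big(b-\epsilon/3-\hat V_g^{\hat\pi}\big)_+\le\hat V_r^{\hat\pi}-\hat V_r^{\pi^*}\le2H .$$

Thus $\hat V_r^{\hat\pi}\ge\hat V_r^{\pi^*}$ and $\hat V_g^{\hat\pi}\ge b-2\epsilon/3$. It follows that $V_r^{\hat\pi}\ge V_r^{\pi^*}-2\epsilon/3$ and $V_g^{\hat\pi}\ge b-\epsilon$. ∎

## F Technical Lemmas

**Hoeffding's inequality.** Let $X_1,\dots,X_N$ be i.i.d. with values in an interval of length $B>0$. For $t>0$, their average exceeds $\mathbb EX_1+t$ with probability at most $\exp(-2Nt^2/B^2)$. The same bound holds for the lower tail.

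**Von Neumann's minimax theorem.** For every finite real matrix $M$, $\min_w\max_\mu w^\top M\mu=\max_\mu\min_w w^\top M\mu$, where $w$ and $\mu$ range over probability vectors.
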